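\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stab}{\operatorname{stab}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Speed of Graph Normalization:\\ Sharp Rates and Dimension-Free Binarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give quantitative forms of Guigues' convergence and binarization theorems for Graph Normalization (GN), a differentiable dynamical system for the Maximum Weight Independent Set (MWIS) problem.
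Every positive orbit converges to a KKT point, and the relaxed objective reaches its limit at the optimal rate $O(k^{-2})$.
For regularization $\gamma>1$, almost every orbit converges geometrically to a stable Maximal Independent Set (MIS).
The transient can nevertheless last $3^{n/4-1}$ iterations on trees with bounded degrees and weights.
Our main result is that this obstruction disappears when a tiny positive noise is periodically added to the state.
GN then resolves all but a fraction $\delta$ of the nodes in $O(\delta^{-1}\log^5(2/\delta))$ expected iterations, \emph{independently of the number of nodes}.
The constant is polynomial in the maximum degree and the weight ratio, and the dependence on $\delta$ is optimal up to the logarithm.
On unweighted graphs of bounded degree, the whole state becomes the indicator of an MIS in $O(\log^6 n)$ expected iterations.
The proof shows that a constant number of iterations releases an amount of energy proportional to the number of unresolved nodes.
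\end{abstract}

\section{Introduction}

The Maximum Weight Independent Set (MWIS) problem asks for the heaviest set of pairwise non-adjacent nodes of a graph.
Smooth dynamical systems whose attractors are independent sets can round relaxed solutions of this problem and can be differentiated inside a learning pipeline.
For both uses, the relevant cost is the number of iterations before the state becomes binary.

Graph Normalization (GN) is one such system.
Guigues introduced it in \cite{guigues2020} and conjectured its convergence.
In \cite{guigues2026} he defined a weighted regularized version (WRGN) and showed that it decreases a quadratic energy and increases the relaxed MWIS objective.
His main results, Theorems~2 and~4 of \cite{guigues2026}, state that WRGN converges and that, for $\gamma>1$, the limit is a $\gamma$-stable Maximal Independent Set (MIS).
They give no global rate and no iteration bound.

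The guarantees we know for related systems are asymptotic as well.
The linear replicator, which Bomze applied to the clique problem \cite{bomze}, converges by the work of Lyubich, Maistrovskii and Ol'khovskii \cite{lyubich}, who also studied its asymptotic rate, and of Losert and Akin \cite{losert}.
Gradient descent and multiplicative weights almost surely avoid strict saddles \cite{lsjr,ppw}.
Closest to GN, Mooij and Kryven \cite{mooij} showed that a continuous-time Lotka--Volterra system on an unweighted graph converges to an MIS from almost every initial point.

Such statements do not imply efficiency.
Randomly initialized gradient descent can spend exponential time near saddles \cite{du}, and multiplicative weights can need exponential time in potential games \cite{apps}.
The standard remedy for saddles is noise.
Jin et al.\ \cite{jin} proved that perturbed gradient descent on a smooth $f$ finds an $\eps$-second-order stationary point in $\tilde O((f(x_0)-\min f)/\eps^2)$ iterations.
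That analysis credits each perturbation with the energy released along one unstable direction.
For independent sets in a sparse graph, $f(x_0)-\min f$ is of order $n$, so a bound of this type is at least linear in $n$.
Yet the experiments of \cite{guigues2026} use the same $1{,}000$ iterations on graphs ranging from a thousand to nearly a million nodes.

In this paper, we first determine the sharp asymptotic rates of WRGN itself (Theorems~\ref{thm:rate} and~\ref{thm:ae}).
We then show that its worst-case running time is exponential, even from a random start (Theorem~\ref{thm:slow}).
Our main result (Theorem~\ref{thm:main}) concerns WRGN restarted periodically from a slightly perturbed copy of its own output.
Its running time is polynomial, and it is independent of $n$ when the degrees and weights are bounded and a fixed fraction of the nodes may remain unresolved.
Combinatorial algorithms such as Luby's \cite{luby} find an MIS faster, but they are not differentiable.
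To our knowledge, ours are the first iteration bounds for GN, and the first bounds independent of $n$ for a replicator-type dynamics on independent sets.

\section{Graph Normalization: Notation and Basic Properties}

Let $G$ be a simple graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$, neighborhoods $N(i)$ and maximum degree $\Delta\ge1$.
Let $w>0$ be the weight vector, $v:=\sqrt w$ and $\gamma>0$.
We write $\odot,\oslash$ for entrywise product and quotient, $\1_S$ for the indicator of $S\subseteq V$, and $\e_i$ for the basis vectors.
Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or its operator norm.

\begin{definition}[WRGN and Stability \cite{guigues2026}]
The \textbf{WRGN} map is
\[
\G(x):=x\oslash d(x),\qquad d_i(x):=x_i+\gamma\sum_{j\in N(i)}\frac{v_j}{v_i}\,x_j ,
\]
and a WRGN sequence is an orbit $x^{k+1}=\G(x^k)$. An MIS $S$ is \textbf{$\gamma$-stable} if
\[
\stab(S):=\gamma\min_{i\notin S}\sum_{j\in N(i)\cap S}v_j/v_i>1 .
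\]
\end{definition}

Zero coordinates stay zero and can be deleted from the graph, so we start orbits at $x^0>0$.
Then $x^k\in(0,1]^n$ for $k\ge1$.
Rescaling $w$ does not change $\G$, so we assume $\max_i w_i=1$ and put
\[
\kappa:=1/\min_i w_i,\qquad L:=\kappa(1+\gamma\Delta),\qquad C:=\diag(v)^{-1}(I+\gamma A)\diag(v)^{-1}.
\]
The matrix $C$ is symmetric and non-negative with row sums at most $L$. Hence $\|C\|\le L$.

To a state $x$ we attach $p:=w\odot x$ and $s:=\sqrt p$, the square-root coordinates familiar from population genetics \cite{akin}.
Then $d=Cp$, and one WRGN step sends $s$ to $s\oslash\sqrt d$.
The \emph{mass}, or relaxed MWIS objective, and the \emph{energy} of \cite{guigues2026} are
\[
M(x):=\sum_i w_ix_i,\qquad \En(x):=\tfrac12p^TCp-M(x).
\]
We have $\partial\En/\partial x_i=w_i(d_i-1)$. Dropping the edge terms gives, for $x\ge0$,
\begin{equation}\label{eq:lower}
-2\En(x)\le\sum_i w_i(2x_i-x_i^2)\le n .
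\end{equation}
A point $x\ge0$ is a \emph{KKT point} of $\En$ if $d_i(x)\ge1$ for all $i$, with equality whenever $x_i>0$.
The binary KKT points are the indicators of the MISes with $\stab\ge1$.

The next lemma is the majorization bound of \cite{leeseung,guigues2026}, written so as to control steps in the coordinates $s$.

\begin{lemma}[Descent]\label{lem:descent}
If $x>0$ and $x'=\G(x)$, then
\[
\En(x')\le-\tfrac12M(x')=\En(x)-\frac12\sum_i\frac{p_i(d_i-1)^2}{d_i}\le\En(x)-\tfrac12\|s'-s\|^2 .
\]
\end{lemma}

\begin{proof}
Multiply $2p'_ip'_j\le p_ip_j(d_i^{-2}+d_j^{-2})$ by $C_{ij}$ and sum.
This gives $p'^TCp'\le\sum_ip_i/d_i=M(x')$, which is the first inequality.
The equality follows from $2\En(x)=\sum_ip_i(d_i-2)$.
Finally, $(s'_i-s_i)^2=p_i(\sqrt{d_i}-1)^2/d_i$ and $|\sqrt{d_i}-1|\le|d_i-1|$.
\end{proof}

\section{Global Convergence at a Sharp Rate}

Our first result strengthens Theorem~2 of \cite{guigues2026} by identifying the limit as a KKT point and by giving the rate (proof in Appendix~\ref{app:rate}).

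\begin{theorem}[Sharp Global Convergence]\label{thm:rate}
For every weighted graph, $\gamma>0$ and $x^0>0$, the WRGN sequence converges to a KKT point $x^*$, and for $k\ge1$
\[
0\le M(x^*)-M(x^k)=O(k^{-2}),\qquad
\sum_{t\ge k}\big\|\sqrt{x^{t+1}}-\sqrt{x^t}\big\|=O(k^{-1/2}).
\]
The constants depend on the instance and on $x^0$. For every $\gamma>0$, both exponents are optimal.
\end{theorem}

The proof does not rely on the convergence argument of \cite{guigues2026}.
That argument bounds the Euclidean gradient of the energy by a multiple of the step length (its condition H2).
This fails near a $\gamma$-stable MIS, where the steps vanish and the gradient does not.
We prove instead a \L ojasiewicz inequality with exponent $3/4$ in square-root coordinates, and deduce rates in the usual way \cite{attouch}.
Exponents for such parametrizations are computed in \cite{olpw,ouyang} under strict complementarity or convexity. We assume neither.

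\section{Almost Sure Binarization and Exponential Transients}

Theorem~4 of \cite{guigues2026} asserts that for $\gamma>1$ \emph{every} orbit converges to a $\gamma$-stable MIS.
Some exceptions must be allowed: on an unweighted edge, the orbit of $(1,1)$ stops at $(1,1)/(1+\gamma)$.
Moreover, instability of the fractional fixed points says nothing about MISes with $\stab=1$, where the Jacobian has no expanding eigenvalue.
We show that all the exceptions together form a null set (proof in Appendix~\ref{app:ae}).

\begin{theorem}[Almost Sure Geometric Binarization]\label{thm:ae}
For every weighted graph, every $\gamma>1$ and Lebesgue-almost every $x^0>0$, there is a $\gamma$-stable MIS $S$ such that
\[
\lim_{k\to\infty}\|x^k-\1_S\|^{1/k}=1/\stab(S)<1 .
\]
\end{theorem}

The geometric regime may begin very late (proof in Appendix~\ref{app:slow}).

\begin{theorem}[Exponential Transients]\label{thm:slow}
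For all $\gamma>1$ and $\mu\in(0,1]$ there is a constant $\kappa$ with the following property.
For each $n$ divisible by $4$, some tree with $n$ nodes, $\Delta\le3$ and weight ratio $\kappa$ has exactly one MIS $S$ with $\stab(S)>0.9$, and
\[
\|x^k-\1_S\|_\infty>0.9\qquad\text{for all }x^0\in[\mu,1]^n\text{ and all }1\le k\le3^{n/4-1}.
\]
\end{theorem}

With $\mu=10^{-3}$, this covers every random initialization produced by the code in \cite{guigues2026}.
The cause is memory: a node suppressed for $t$ iterations becomes exponentially small in $t$, and needs a multiple of $t$ iterations to come back.
The same kind of inertia drives the lower bounds of \cite{apps}.

\section{Warm Restarts and Dimension-Free Binarization}

Adding a small positive noise erases this memory and also moves the state away from saddles.
We leave the map $\G$ unchanged and perturb only the starting point of each run.

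\begin{definition}[Restarted WRGN]
Given $z^0\in[0,1]^n$, a noise level $\sigma>0$ and an epoch length $\tau$, \textbf{Restarted WRGN} is the sequence
\[
z^{r+1}:=\G^{\tau}(z^r+\sigma\xi^r),
\]
where the $\xi^r$ are independent and uniform on $[1,2]^n$.
\end{definition}

For fixed noise and fixed $r$, the output $z^r$ is still a smooth function of $w$ and $z^0$.
We measure progress node by node.

\begin{definition}[Resolved Nodes]
Let $0<\eps\le1/4$ and $x\in[0,1]^n$. The \textbf{selected set} of $x$ is the independent set
\[
S(x):=\{i:\ x_i\ge1-\eps\ \text{ and }\ x_j\le\eps\text{ for all }j\in N(i)\}.
\]
A node $i$ is \textbf{resolved} if $i\in S(x)$ or $\gamma\sum_{j\in N(i)\cap S(x)}v_j/v_i\ge1-\eps$.
We write $U(x)$ for the number of unresolved nodes.
\end{definition}

At a resolved node, $x$ is within $\eps$ of $\1_{S(x)}$.
If $U(x)=0$, then $S(x)$ is an MIS with $\stab(S(x))\ge1-\eps$.
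We prove in Appendix~\ref{app:main}:

\begin{theorem}[Dimension-Free Binarization]\label{thm:main}
There is an absolute constant $c_0>0$ such that the following holds for every weighted graph, $\gamma>1$, $\eps\in(0,1/4]$, $\delta\in(0,1]$ and $z^0\in[0,1]^n$. Take
\[
\lambda:=\frac{\eps\min(\gamma-1,1)}{16L},\qquad 0<\sigma\le c_0\lambda^{32}\delta^2,\qquad \tau:=\big\lceil6\lambda^{-1}\log(1/\sigma)\big\rceil .
\]
Let $R$ be the first $r\ge0$ with $U(z^r)<\delta n$, so that $\tau R$ is the total number of WRGN iterations. Then, with absolute implied constants:
\begin{itemize}
\item \textbf{Iteration Bound:}
$\ \Ex[\tau R]=O\big(L^9\lambda^{-7}\,\delta^{-1}\log^5(1/\sigma)\big)$.
\item \textbf{Objective Preservation:}
If $z^0=\G(x)$ for some $x>0$, the expected weight of $S(z^R)$ is at least $M(z^0)-(2\eps+\delta)n$.
\item \textbf{Balanced Weights:}
Suppose that $\gamma v_j/v_i\ge1+\beta$ for all adjacent $i,j$, where $\beta\in(0,1]$, and take $\eps\le\beta/(8L)$ and $\delta=1/n$. Then
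\[
\Ex[\tau R]=O\big(L^{10}\lambda^{-7}\log^5(1/\sigma)\,\log n\big).
\]
The set $S(z^R)$ is a $\gamma$-stable MIS, and WRGN without further restarts converges geometrically from $z^R$ to $\1_{S(z^R)}$.
\end{itemize}
\end{theorem}

Fix $\gamma$ and take the largest admissible $\sigma$.
For fixed $\Delta,\kappa,\eps$, the first bound is $O(\delta^{-1}\log^5(2/\delta))$, and neither it nor the parameters depend on $n$.
The factor $\delta^{-1}$ is necessary (Appendix~\ref{app:slow}).
With $\delta=1/n$, every node of an arbitrary graph is resolved in expected time polynomial in $n$, $\kappa$ and $1/\eps$.
This remains true for exponentially small $\sigma$.
Unweighted graphs are balanced with $\beta=\min(\gamma-1,1)$, so they are binarized in $\Delta^{O(1)}\log^6n$ expected iterations.
Table~\ref{tab} collects the worst-case bounds.

\begin{table}[ht]
\centering
\caption{Worst-case iteration counts for bounded $\Delta$ and $\kappa$, with $\gamma>1$ and a small $\eps$ fixed.}
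\label{tab}
\begin{tabular}{lll}
\hline
\textbf{Goal} & \textbf{WRGN} & \textbf{Restarted WRGN}\\ \hline
Fewer than $\delta n$ unresolved nodes & $2^{\Omega(1/\delta)}$ & $\Omega(\delta^{-1})$, $\ O(\delta^{-1}\log^5(2/\delta))$\\
All nodes resolved & $2^{\Omega(n)}$ & $\Omega(n)$, $\ O(n\log^5n)$\\
All nodes resolved, unweighted graph & almost surely finite & $O(\log^6n)$\\ \hline
\end{tabular}
\end{table}

\textbf{Idea of the proof.}
We show that an epoch lowers the energy in proportion to $U$.
If it does not, only a few nodes move, and the state has a number of unstable directions proportional to $U$.
As in \cite{jin}, we compare two orbits that start on the same unstable subspace.
The new difficulty is that the moving nodes may travel far, so the orbits cannot be linearized, and these nodes might act as a controller that stabilizes all the others.
We rule this out by counting: the trajectories of a few nodes carry too little information to cancel the noise in so many directions.
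This step is inspired by the data-rate theorems of control theory \cite{tatikonda}.

\section{Conclusion}

WRGN converges at a sharp universal rate and, for $\gamma>1$, binarizes almost surely, but it can need exponential time to reach its limit.
Tiny warm restarts make it polynomial, and on sparse graphs with bounded weights they resolve most nodes in a number of iterations that does not depend on the size of the graph.
These results concern local optima and give no approximation ratio for MWIS.
The exponents of $L$ and $\lambda$ are not optimized and are too large to predict practical iteration counts.
We leave open whether a single random start suffices for polynomial time on unweighted graphs.

\appendix

\section{Proof of Theorem~\ref{thm:rate} (Sharp Global Convergence)}\label{app:rate}

Here we view $\En$ as a quadratic function of $p\in\R^n$, with gradient $g(p)=Cp-\1$.
By Lemma~\ref{lem:descent} and \eqref{eq:lower}, $\En(p^k)$ decreases to a limit $\En^*$.
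Put $e_k:=\En(p^k)-\En^*$ and $\Gamma_k^2:=\sum_ip_i^k\,g_i(p^k)^2$.
For $k\ge1$ we have $d_i^k\le L$, so
\begin{equation}\label{eq:drop}
e_k-e_{k+1}\ge\Gamma_k^2/(2L).
\end{equation}
In particular $\Gamma_k\to0$.

\textbf{A \L ojasiewicz inequality.}
For $T\subseteq V$ let
\[
\mathcal A_T:=\{q\in\R^n:\ q_i=0\text{ for }i\in T,\quad g_i(q)=0\text{ for }i\notin T\}.
\]
The energy is constant on $\mathcal A_T$, because $\En(q)-\En(q')=\frac12\langle g(q)+g(q'),q-q'\rangle=0$ for $q,q'\in\mathcal A_T$.

Let $T_k:=\{i:p_i^k\le|g_i(p^k)|\}$.
Since $\min(p_i,|g_i|)^3\le p_ig_i^2$, the point $p^k$ satisfies each equation of $\mathcal A_{T_k}$ with error at most $\Gamma_k^{2/3}$.
For all large $k$, the set $T=T_k$ is one that occurs infinitely often.
An accumulation point of the orbit along these occurrences lies in $\mathcal A_T$.
Thus $\mathcal A_T$ is non-empty and $\En=\En^*$ on it.

The distance to the solution set of a consistent linear system is at most a constant times the residual, and there are finitely many $T$.
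So some $q\in\mathcal A_T$ has $\|p^k-q\|=O(\Gamma_k^{2/3})$. Expanding at $q$,
\[
e_k=\sum_{i\in T}g_i(q)\,p_i^k+O(\Gamma_k^{4/3})=\sum_{i\in T}g_i(p^k)\,p_i^k+O(\Gamma_k^{4/3})=O(\Gamma_k^{4/3}).
\]
The last step uses $p_i|g_i|\le(p_ig_i^2)^{2/3}$, which holds when $p_i\le|g_i|$.

\textbf{Rates.}
With \eqref{eq:drop}, we get $e_k-e_{k+1}\ge c\,e_k^{3/2}$ for some $c>0$ and all large $k$.
As long as $e_{k+1}>0$, convexity of $t\mapsto t^{-1/2}$ gives $e_{k+1}^{-1/2}-e_k^{-1/2}\ge c/2$.
Hence $e_k=O(k^{-2})$. By Lemma~\ref{lem:descent} and Cauchy--Schwarz,
\[
\sum_{t=k}^{2k-1}\|s^{t+1}-s^t\|\le\sqrt{2ke_k}=O(k^{-1/2}).
\]
Summing over $k,2k,4k,\dots$ proves the length bound, so $x^k$ converges to some $x^*$.
Lemma~\ref{lem:descent} also gives $-2\En(p^{k-1})\le M(x^k)\le-2\En(p^k)$, and therefore
\[
2e_k\le M(x^*)-M(x^k)\le2e_{k-1}.
\]

\textbf{The limit is a KKT point.}
Since $\Gamma_k\to0$, we have $d_i(x^*)=1$ whenever $x_i^*>0$.
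If $d_i(x^*)<1$ for some $i$, the positive sequence $x_i^{k+1}=x_i^k/d_i^k$ would be unbounded, which is impossible.

\textbf{Sharpness.}
Choose $m\ge1$ with $h:=1+\gamma(m-1)>\gamma^2$.
Before rescaling the weights, take a clique of $m$ nodes of weight $\gamma^2$ and attach to each a leaf of weight $1$.
From $x^0=\1$, the leaves share a value $a_k$ and the clique nodes share a value $b_k$.
Their values of $d$ are $a_k+\gamma^2b_k$ and $a_k+hb_k$.
As $h>\gamma^2$, the KKT conditions force $b_k\to0$ and $a_k\to1$.
Now $1/b_{k+1}=a_k/b_k+h\le1/b_k+h$, so $b_k\ge1/(1+hk)$.
The remaining length is thus at least $(1+hk)^{-1/2}$. Moreover
\[
2e_k=m\big[(a_k-1+\gamma^2b_k)^2+\gamma^2(h-\gamma^2)b_k^2\big]=\Omega(k^{-2}).
\]
So both exponents are attained. \qed

\section{Proof of Theorem~\ref{thm:ae} (Almost Sure Geometric Binarization)}\label{app:ae}

Components evolve independently, so to identify the limit we may assume that $G$ is connected and $n\ge2$.
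By Theorem~\ref{thm:rate}, we must exclude non-binary KKT points and MISes with $\stab=1$.
The first two steps adapt the saddle-avoidance argument of \cite{lsjr,ppw} to a map whose Jacobian is singular everywhere.

\textbf{Pulling back null sets.}
In the coordinates $u=\log x$ the map is $F(u)=u-\log d$.
Its Jacobian is $I-P$, where $P_{ij}:=C_{ij}p_j/d_i$ is an irreducible stochastic matrix.
Since $F(u+t\1)=F(u)$, it induces a map of $\R^n/\R\1$.
If $(I-P)h=c\1$, pairing with the stationary distribution gives $c=0$, and then $h\in\R\1$.
So the induced map is a local diffeomorphism, and preimages of null sets under it are null.

Let $W$ be a null set of the form $O\cap F^{-1}(W)$ with $O$ open.
If $u\in W$, then $u+t\1\in W$ for all small $|t|$.
Hence $W+\R\1=W+\mathbb Q\1$ is null, and so is its image in the quotient.
It follows that almost no orbit ever enters $W$.

\textbf{Non-binary limits.}
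Let $x^*$ be a non-binary KKT point.
Its support contains an edge $ij$, since otherwise $x_i^*=d_i^*=1$ on the support.
The map $\Psi(s):=s\oslash\sqrt{C(s\odot s)}$ is smooth near $s^*$ in $\R^n$.
As $d^*=1$ on the support, its Jacobian there is the symmetric matrix
\[
J=\diag(d^*)^{-1/2}-\diag(s^*)\,C\,\diag(s^*).
\]
For $h=(v_i/s_i^*)\e_i-(v_j/s_j^*)\e_j$ we get $h^TJh=\|h\|^2+2(\gamma-1)$, so $J$ has an eigenvalue above $1$.

Let $\Pi$ project orthogonally onto the eigenspaces with eigenvalues of modulus above $1$, and let $\nu>1$ be the least such modulus.
Choose $\eta>0$ with $\nu-2\eta>1+2\eta$, and an open ball $O$ around $s^*$ on which $\Psi-J$ is $\eta$-Lipschitz.
Suppose that the difference $h$ of two points of $O$ satisfies $\|h-\Pi h\|\le\|\Pi h\|$.
Then the difference $h'$ of their images satisfies
\[
\|\Pi h'\|\ge(\nu-2\eta)\|\Pi h\|,\qquad\|h'-\Pi h'\|\le(1+2\eta)\|\Pi h\| .
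\]
The condition thus persists and $\|\Pi h\|$ grows geometrically.
Hence the Borel set $W$ of positive points whose orbit stays in $O$ meets each translate of the range of $\Pi$ at most once.
It is null by Fubini's theorem, so almost no orbit enters it.
Countably many such balls cover all non-binary KKT points.

\textbf{Marginal binary limits.}
Let $S$ be an MIS with $\stab(S)=1$ and put $T:=V\setminus S$.
Let $O:=\{x>0:\|x-\1_S\|_\infty<\eta\}$, which is convex in the coordinates $u$.
Take $\eta$ so small that $\sum_{j\in T}P_{ij}\le1/10$ on $O$ for every $i$.
Let $W$ be the Borel set of points whose orbit stays in $O$ and converges to $\1_S$.
It suffices to show that, for each fixed $u_S^0$, the section $W'\subseteq\R^T$ of $W$ is null.
We do so by showing that the map $\Phi_k:u_T^0\mapsto u_T^k$ expands volume faster than its image grows.

Since $S$ is independent, $P_{SS}$ is diagonal and $1-P_{ii}=\sum_{j\in T}P_{ij}$ for $i\in S$.
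For $h'=(I-P)h$ we deduce
\[
\|h_S\|_\infty\le\tfrac14\|h_T\|_\infty\quad\Longrightarrow\quad
\|h'_S\|_\infty\le\tfrac18\|h_T\|_\infty,\quad\|h'_T\|_\infty\ge\tfrac12\|h_T\|_\infty .
\]
This also holds when $P$ is averaged over a segment of $O$.
It therefore applies both to tangent vectors and to differences of orbits, and it can be iterated.
So $\Phi_k$ is injective on $W'$, and $D\Phi_k$ is invertible at each point of $W'$.

Fix an orbit in $W'$, and define matrices $K_k,B_k$ by $\partial u_S^k/\partial u_T^0=K_kD\Phi_k$ and $D\Phi_{k+1}=B_kD\Phi_k$.
Then $\|K_k\|_\infty\le1/4$, $\|B_k^{-1}\|_\infty\le2$, and, writing $P^k$ for the matrix $P$ at $x^k$,
\[
B_k=I-P^k_{TT}-P^k_{TS}K_k,\qquad K_{k+1}B_k=(I-P^k_{SS})K_k-P^k_{ST}.
\]
Put $r_k:=\sum_{i\in T}x_i^k$.
The length bound of Theorem~\ref{thm:rate} gives $r_k=O(1/k)$.
For $j\in S$ we have $1-x_j^{k+1}=O(r_k)$, so $x^k-\1_S$ and $d^k-d^*$ are $O(1/k)$.
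The blocks $P^k_{TT}$, $P^k_{ST}$ and $I-P^k_{SS}$ are $O(1/k)$ too.
We obtain in turn $K_k=O(1/k)$, $B_k=I+O(1/k)$ and $K_{k+1}=-P^k_{ST}+O(k^{-2})$. Consequently
\begin{align*}
\log|\det B_k|&=\tr(P^k_{TS}P^{k-1}_{ST})-\tr P^k_{TT}+O(k^{-2})\\
&=\sum_{i\in T}\frac{\gamma^2|N(i)\cap S|\,x_i^{k-1}-x_i^k}{d_i^*}+O(k^{-2}).
\end{align*}
Each $i\in T$ has a neighbor in $S$, and $1\le d_i^*\le L$. Summing,
\[
\log|\det D\Phi_k|\ge\frac{\gamma^2-1}{L}\sum_{t<k}r_t-O(1).
\]
Some $i\in T$ has $d_i^*=1$. For this node $d_i^t\le1+Lr_t$ when $t\ge1$, so
\[
\log k-O(1)\le-\log x_i^k=-\log x_i^0+\sum_{t<k}\log d_i^t\le L\sum_{t<k}r_t+O(1).
\]
Let $c:=(\gamma^2-1)/L^2$. We conclude that each point of $W'$ admits an integer $N$ such that, for all $k\ge2$,
\[
|\det D\Phi_k|\ge k^c/N,\qquad\|u_T^k+k\log d_T^*\|_\infty\le N\log k .
\]
The second bound comes from summing $\log d^t-\log d^*=O(1/t)$.
By injectivity and change of variables, the points admitting a given $N$ have measure at most $Nk^{-c}(2N\log k)^{|T|}$ for every $k\ge2$.
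This tends to $0$, so $W'$ is null.

\textbf{The rate.}
Almost every orbit thus converges to $\1_S$ for a $\gamma$-stable MIS $S$.
For $i\notin S$ we have $x_i^{k+1}/x_i^k\to1/d_i^*$, and $\min_{i\notin S}d_i^*=\stab(S)$.
For $j\in S$ we have $0\le1-x_j^{k+1}=O(\sum_{i\notin S}x_i^k)$.
The stated limit follows. \qed

\section{Proof of Theorem~\ref{thm:slow} (Exponential Transients)}\label{app:slow}

\textbf{The tree.}
Write $n=4(m+1)$. Take the path $a_0b_0a_1b_1\cdots a_mb_m$, and attach to each $a_i$ a path $a_ic_if_i$. Put
\[
\varphi:=\gamma^2/0.9,\qquad\vartheta:=1/(30\varphi),\qquad H:=2(1+2\varphi)/(\gamma\mu^2\vartheta).
\]
Before rescaling, let $v(a_i)=1$, $v(b_i)=0.9/\gamma$, $v(c_i)=H$ and $v(f_i)=\gamma H/0.9$.
A neighboring $b$-node enters $d_{a_i}$ with coefficient $0.9$, and a neighboring $a$-node enters $d_{b_i}$ with coefficient $\varphi$.
The node $c_i$ enters $d_{a_i}$ with coefficient $\gamma H$ and $d_{f_i}$ with coefficient $0.9$.

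An MIS with $\stab>0.9$ must contain every $f_i$, hence no $c_i$.
It then contains $a_0$, hence not $b_0$, hence $a_1$, and so on.
So it equals $S=\{a_i,f_i:0\le i\le m\}$, and this set has $\stab(S)\ge\varphi>1$.

\textbf{The first two iterations.}
For $x^0\in[\mu,1]^n$ we have $x^1_{a_i}\le1/(\gamma H\mu)$ and $x^1_{b_j}\ge\mu/(1+2\varphi)$.
So $x^1_{a_i}\le\frac\vartheta2x^1_{b_j}$ for all $i,j$.
It follows that $x^2_{a_i}\le\vartheta$ and $x^2_{b_i}\ge1/(1+\varphi\vartheta)\ge0.9$.

\textbf{Propagation.}
Let $a_i(t),b_i(t)$ be the values of these nodes in $x^{t+2}$, with $a_{m+1}(t):=0$.
We show by induction on $t$ that for every $i$
\[
a_i(t)\le\vartheta\ \text{ if }t<3^i,\qquad b_i(t)\ge0.9\ \text{ if }t\le3^i .
\]
The case $t=0$ was just proved.
If $1\le t\le3^i$, the hypothesis at time $t-1$ gives $b_i(t)\ge0.9/(0.9+2\varphi\vartheta)\ge0.9$.
Now let $1\le t<3^i$, so that $i\ge1$.
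At each time $t'\in\{0,\dots,t-1\}$, the node $b_i$ ensures $d_{a_i}\ge0.81$.
If $t'\le3^{i-1}$, then $b_{i-1}$ contributes as well and $d_{a_i}\ge1.62$.
This is the case for at least a third of these times, so
\[
a_i(t)\le\vartheta\,(1.62\cdot0.81^2)^{-t/3}\le\vartheta .
\]
Thus $x^k_{a_m}\le\vartheta<0.1$ for $1\le k\le3^m$, whereas $a_m\in S$. \qed

\textbf{The lower bounds in Table~\ref{tab}.}
Let $\eps<0.1$. If $U(x)=0$ on this tree, then $S(x)=S$.
So some node is unresolved whenever $x_{a_m}\le\vartheta$.
On a disjoint union of copies, a fraction $\delta=1/(4m+4)$ of the nodes therefore stays unresolved for $3^m$ WRGN iterations.

For Restarted WRGN with $\sigma\le\vartheta/4$, start with $a_i(0)\le\vartheta$ and $b_i(0)\ge0.9$ for all $i$.
These two inequalities persist for $t\le i$, by induction on the iteration count $t$.
Indeed a restart lowers no value and raises each by at most $\vartheta/2$, so
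\[
a_i(t)\le1.5\,\vartheta/1.62\le\vartheta,\qquad b_i(t)\ge0.9/(0.9+3\varphi\vartheta)=0.9 .
\]
Hence more than $m=1/(4\delta)-1$ iterations are needed.

\section{Proof of Theorem~\ref{thm:main} (Dimension-Free Binarization)}\label{app:main}

Note that $L>2$ and $L\le1/\lambda\le\tau$. Put
\[
a:=\frac{\eps}{4L},\qquad\rho:=\frac{\lambda}{120L^2\tau},\qquad\theta:=\frac{\rho^2}{2^{15}L^5\tau^2}.
\]
Then $\theta/L=\Omega(\lambda^{16}/\log^4(1/\sigma))$, while $\sigma\log^4(1/\sigma)=O(\sqrt\sigma)=O(\sqrt{c_0}\,\lambda^{16}\delta)$.
For a small enough absolute constant $c_0$ we therefore have
\begin{equation}\label{eq:par}
\sigma\le\frac{\theta\delta}{16L},\qquad(1+\lambda)^\tau\ge e^{\lambda\tau/2}\ge\sigma^{-3}.
\end{equation}
Every smallness condition on $\sigma$ used below follows from the first inequality.

\begin{proposition}[Extensive Dissipation]\label{prop:diss}
Let $z\in[0,1]^n$ have $U:=U(z)\ge\delta n$.
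Run WRGN from $x^0=z+\sigma\xi$, with $\xi$ uniform on $[1,2]^n$, and let $\D:=\En(x^0)-\En(x^\tau)$.
Then $\D>\theta U$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Let $\Xi$ be the set of $\xi\in[1,2]^n$ with $\D\le\theta U$. We may assume that it is non-empty.
Throughout, $x^t\in(0,2]^n$ and $s_i^t\le\sqrt2$.
Let $\hat s,\hat d$ be the values of $s,d$ at $z$.
Call a node $i$ \emph{quiet} if
\[
|s_i^t-\hat s_i|\le\rho\quad\text{and}\quad|d_i^t-\hat d_i|\le\rho\qquad\text{for all }0\le t\le\tau .
\]
Let $Z=Z(\xi)$ be the set of the other nodes.

\textbf{Step 1: Few nodes move.}
Let $\ell_i:=\sum_{t<\tau}|s_i^{t+1}-s_i^t|$. By Lemma~\ref{lem:descent} and Cauchy--Schwarz,
\begin{equation}\label{eq:ell}
\|\ell\|^2\le2\tau\D .
\end{equation}
The noise changes $s_i$ by at most $\sqrt{2\sigma}\le\rho/2$, and $d_i$ by at most $2L\sigma\le\rho/2$.
Afterwards $|s_i^t-s_i^0|\le\ell_i$ and $|d_i^t-d_i^0|\le2\sqrt2\,(C\ell)_i$.
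So each $i\in Z$ has $\ell_i^2+8(C\ell)_i^2>\rho^2/4$. For $\xi\in\Xi$ this gives
\begin{equation}\label{eq:Z}
|Z|\le\frac{4(1+8L^2)\|\ell\|^2}{\rho^2}\le\frac{72L^2\tau\theta U}{\rho^2}\le\frac{U}{256L^3\tau}.
\end{equation}

\textbf{Step 2: There are many separated conflicts.}
A quiet node has $\hat d_i\ge1-\eps/4$.
Otherwise $d_i^t\le1-\eps/4+\rho\le1-\lambda$ at all times, and $x_i^\tau\ge\sigma(1+\lambda)^\tau>1$ by \eqref{eq:par}, which is impossible.
In particular $d_i^t\ge0.9$ at quiet nodes.

Call an edge $ij$ \emph{contested} if $z_i,z_j\ge a$.
Suppose that all nodes of $N[i]:=N(i)\cup\{i\}$ are quiet and that none lies on a contested edge.
We claim that $i$ is resolved in $z$.
If $j\in N[i]$ has $z_j\ge a$, then all its neighbors have value below $a\le\eps$.
Hence $z_j\ge\hat d_j-La\ge1-\eps/2$, and $j\in S(z)$.
So if $i\notin S(z)$, then
\[
1-\eps/4\le\hat d_i\le La+\gamma\sum_{j\in N(i)\cap S(z)}v_j/v_i .
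\]
As $La=\eps/4$, the claim follows.

Fix a maximal family $\mathcal M$ of contested edges in which no two share a node or are joined by an edge of $G$.
It depends only on $z$. Let $m:=|\mathcal M|$.
By maximality, each contested edge has an endpoint within distance $1$ of a node of $\mathcal M$.
By the claim, each unresolved node is within distance $1$ of $Z$ or within distance $3$ of a node of $\mathcal M$.
A ball of radius $j$ has at most $(1+\Delta)^j\le L^j$ nodes, so $U\le L|Z|+2L^3m$.
Together with \eqref{eq:Z}, this shows that
\begin{equation}\label{eq:m}
m\ge\frac{U}{4L^3},\qquad\text{and for all }\xi\in\Xi:\quad|Z|\le q:=\frac{m}{64\tau},\qquad\D\le4L^3\theta m\le\frac{m}{8\tau}.
\end{equation}

\textbf{Step 3: The moving nodes carry little information.}
The \emph{record} of $\xi\in\Xi$ consists of the set $Z$ and the integers $\lfloor s_i^t/\sigma^3\rfloor$ for $i\in Z$ and $0\le t<\tau$.
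By \eqref{eq:m} and \eqref{eq:par}, $en/q\le256eL^3\tau/\delta\le1/\sigma$.
So there are at most $\sum_{j\le q}\binom nj\le(en/q)^q\le\sigma^{-q}$ choices for $Z$.
Each integer takes at most $\sigma^{-4}$ values. The number of records is thus at most
\begin{equation}\label{eq:records}
\sigma^{-q-4q\tau}\le\sigma^{-m/8}.
\end{equation}

Fix a record and put $Q:=V\setminus Z$.
The edges of $\mathcal M$ with both ends in $Q$ number $m'\ge m-q\ge m/2$.
Let $Y$ be the span of the vectors $\e_i/v_i-\e_j/v_j$ over these edges $ij$.
Steps 4 to 6 prove that
\begin{equation}\label{eq:thin}
\xi,\tilde\xi\in\Xi\text{ have this record and }\xi-\tilde\xi\in Y\quad\Longrightarrow\quad\|\xi-\tilde\xi\|\le3L\sigma\sqrt m .
\end{equation}
Take such a pair, and mark the second orbit with tildes.
Put $b^t:=(s^t+\tilde s^t)/2$.
Let $h^t$ and $f^t$ be the restrictions of $s^t-\tilde s^t$ to $Q$ and to $Z$.
As the records agree, $\|f^t\|\le\sigma^3\sqrt m$ for $t<\tau$.

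\textbf{Step 4: Linearization on the quiet nodes.}
Let $J$ be the $Q\times Q$ block of the symmetric matrix $-\diag(b^0)\,C\,\diag(b^0)$, with $\hat d_i^{-1/2}$ added to the $i$-th diagonal entry.
Then $\|J\|\le2L+0.9^{-1/2}\le3L$.

We have $d^t-\tilde d^t=2C(b^t\odot(s^t-\tilde s^t))$.
For $i\in Q$ and $t<\tau$, the mean value theorem gives $\zeta_i$ between $d_i^t$ and $\tilde d_i^t$ such that
\[
h_i^{t+1}=(\tilde d_i^t)^{-1/2}h_i^t-\chi_i\,\big(C(b^t\odot(s^t-\tilde s^t))\big)_i,\qquad\chi_i:=s_i^t\zeta_i^{-3/2}\le2 .
\]
On $[0.9,\infty)$, the function $d^{-1/2}$ is $1$-Lipschitz, $d^{-3/2}$ is $2$-Lipschitz, and $|d^{-3/2}-1|\le4|d^{-1/2}-1|$.
Since $i$ is quiet for both orbits,
\[
|\chi_i-s_i^t|\le2s_i^t\,|\zeta_i-d_i^t|+4|s_i^{t+1}-s_i^t|\le4\sqrt2\rho+8\rho\le14\rho .
\]
Hence, on $Q$,
\[
|\chi_i-b_i^0|\le16\rho,\qquad|b_i^t-b_i^0|\le2\rho,\qquad|(\tilde d_i^t)^{-1/2}-\hat d_i^{-1/2}|\le\rho .
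\]
Using $\|C\|\le L$ and $\rho+18\sqrt2L\rho\le27L\rho$, we obtain
\begin{equation}\label{eq:lin}
\|h^{t+1}-Jh^t\|\le27L\rho\,\|h^t\|+3L\|f^t\| .
\end{equation}

\textbf{Step 5: The initial difference is unstable.}
The vector $y:=v\odot(x^0-\tilde x^0)$ is supported on the $m'$ edges and has opposite values at the two ends of each.
No edge of $G$ joins two of these edges, so $y^T(I+\gamma A)y=-(\gamma-1)\|y\|^2$.
Moreover $2b_i^0h_i^0=v_iy_i$.
At the nodes of these edges $b_i^0\ge v_i\sqrt a$, so $\|y\|^2\ge4a\|h^0\|^2$.
At the same nodes, $s_i^0\ge\sqrt{a/\kappa}\ge1/(L\tau)$ because $a\ge\lambda\ge1/\tau$. Therefore
\[
|\hat d_i^{-1/2}-1|\le\rho+\frac{|s_i^1-s_i^0|}{s_i^0}\le3L\tau\rho\le\lambda .
\]
Since $(\gamma-1)a\ge4\lambda$, we conclude that
\begin{equation}\label{eq:ray}
(h^0)^TJh^0\ge(1-\lambda)\|h^0\|^2+\tfrac14(\gamma-1)\|y\|^2\ge(1+3\lambda)\|h^0\|^2 .
\end{equation}

\textbf{Step 6: The two orbits separate.}
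Suppose that $\|h^0\|>\sigma^2\sqrt m$.
The matrix $J$ need not have a spectral gap, so we use a discrete form of logarithmic convexity \cite{agmon}.
Put $\nu_t:=\|Jh^t\|/\|h^t\|$. We show by induction that for $0\le t\le\tau$
\[
\|h^t\|\ge(1+\lambda)^t\|h^0\|,\qquad\nu_t\ge1+3\lambda-t\lambda/\tau .
\]
For $t=0$ this follows from \eqref{eq:ray}.
Assume it for some $t<\tau$.
Then $\|f^t\|\le\sigma\|h^0\|\le\rho\|h^t\|$, so \eqref{eq:lin} gives
\[
\|h^{t+1}-Jh^t\|\le\eta\|h^t\|,\qquad\eta:=30L\rho=\frac{\lambda}{4L\tau}.
\]
First, $\|h^{t+1}\|\ge(\nu_t-\eta)\|h^t\|\ge(1+\lambda)\|h^t\|$.
Second, symmetry of $J$ gives $\|Jh^t\|^2\le\|h^t\|\,\|J^2h^t\|$, that is, $\|J^2h^t\|\ge\nu_t^2\|h^t\|$. As $\nu_t\ge1$,
\[
\nu_{t+1}\ge\frac{\nu_t^2-3L\eta}{\nu_t+\eta}\ge\nu_t-\eta-3L\eta\ge\nu_t-\frac\lambda\tau .
\]
This completes the induction.

By \eqref{eq:par} we get $\|h^\tau\|-\|h^0\|\ge(\sigma^{-3}-1)\sigma^2\sqrt m>\sqrt m$.
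But by \eqref{eq:ell} and \eqref{eq:m}, each of the two orbits has $\|s^\tau-s^0\|\le\sqrt m/2$, so $\|h^\tau-h^0\|\le\sqrt m$.
This contradiction shows that $\|h^0\|\le\sigma^2\sqrt m$.
The vector $\xi-\tilde\xi$ is supported in $Q$, where $\sigma|\xi_i-\tilde\xi_i|=2b_i^0|h_i^0|/w_i\le3L|h_i^0|$.
This proves \eqref{eq:thin}.

\textbf{Step 7: Volume.}
Label each of the $m'$ edges $ij$ so that $v_i\le v_j$, and replace the coordinate $\xi_j$ by $\xi_j+(v_i/v_j)\xi_i$.
This change of variables has determinant $1$, and each new coordinate ranges over an interval of length at most $2$.
Fixing the new coordinates and all coordinates outside these edges fixes a translate of $Y$.
By \eqref{eq:thin}, for the points of this translate that have the given record, the remaining $m'$ coordinates lie in a ball of radius $3L\sigma\sqrt{2m'}$.
The unit ball of $\R^{m'}$ has volume at most $(2\pi e/m')^{m'/2}$, so this ball has volume at most $(18L\sigma)^{m'}$.
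By Fubini's theorem, the points of $\Xi$ with the given record have measure at most
\[
(36L\sigma)^{m'}\le\sigma^{m'/2}\le\sigma^{m/4}.
\]
By \eqref{eq:records}, $\Xi$ has measure at most $\sigma^{m/8}$. This is at most $1/2$, since $m\ge1$ by \eqref{eq:m}.
\end{proof}

We now prove the three items of Theorem~\ref{thm:main}.

\textbf{Iteration bound.}
On $[0,2]^n$ we have $|\partial\En/\partial x_i|\le2L$.
So adding the noise raises the energy by at most $4L\sigma n\le\theta\delta n/4$.
Since $\D\ge0$ always, Proposition~\ref{prop:diss} gives
\begin{equation}\label{eq:drift}
\Ex\big[\En(z^{r+1})\mid z^0,\dots,z^r\big]\le\En(z^r)-\tfrac14\theta\,U(z^r)\qquad\text{whenever }U(z^r)\ge\delta n .
\end{equation}
For $r\ge1$, $\En(z^r)\in[-n/2,0]$ by \eqref{eq:lower} and Lemma~\ref{lem:descent}.
Summing \eqref{eq:drift} over $1\le r<R$ gives $\Ex R\le1+2/(\theta\delta)$.
Finally,
\[
\tau/\theta=O(L^9\tau^5\lambda^{-2})=O\big(L^9\lambda^{-7}\log^5(1/\sigma)\big).
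\]

\textbf{Objective preservation.}
By \eqref{eq:drift}, $\En(z^{\min(r,R)})$ is a bounded supermartingale.
Optional stopping and Lemma~\ref{lem:descent} give $\Ex[-2\En(z^R)]\ge-2\En(z^0)\ge M(z^0)$.
Now apply \eqref{eq:lower} at $z^R$.
A selected node contributes at most its weight, any other resolved node at most $2\eps$, and an unresolved node at most $1$.
So $-2\En(z^R)$ exceeds the weight of $S(z^R)$ by at most $(2\eps+\delta)n$.

\textbf{Balanced weights.}
Here the resolved nodes are exactly the selected nodes and their neighbors.
We first show that selection is permanent.
Let $i\in S(z)$, and run WRGN from $x^0=z$ or from $x^0=z+\sigma\xi$. We claim that for all $t$
\begin{equation}\label{eq:trap}
x_i^t\ge1-\beta/4,\qquad x_j^t\le2\eps\,(1+\beta/2)^{-t}\quad\text{for }j\in N(i).
\end{equation}
This holds at $t=0$.
If it holds at time $t$, then $d_i^t-x_i^t\le2L\eps(1+\beta/2)^{-t}\le\beta/4$, which gives $x_i^{t+1}\ge1-\beta/4$.
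Also $d_j^t\ge(1+\beta)(1-\beta/4)\ge1+\beta/2$.
This proves \eqref{eq:trap}, and it shows that
\[
0\le1-x_i^{t+1}\le\frac{d_i^t-x_i^t}{x_i^t}\le(1+\beta/2)^{-(t+1)} .
\]
Since $\lambda\le\beta/2$, \eqref{eq:par} implies that the epoch ends with $x_i^\tau\ge1-\sigma$ and $x_j^\tau\le\sigma$.
So $S(z^r)$ never loses a node, and $U(z^r)$ never increases.

Condition on a state $z^r$ with $U(z^r)=u\ge1$.
All later states $z^{r'}$, $r'>r$, agree within $\sigma$ on the $n-u$ resolved nodes.
As $|\partial\En/\partial x_i|\le L$ on $[0,1]^n$ and $\sigma\le1/n$, their energies differ by at most $L(u+\sigma n)\le2Lu$.
While more than $u/2$ nodes are unresolved, \eqref{eq:drift} applies and gives an expected decrease of at least $\theta u/8$ per epoch.
So $U$ falls to $u/2$ or less within $1+16L/\theta$ epochs in expectation.
After at most $1+\log_2n$ such halvings, $U=0$.
Hence $\Ex[\tau R]=O(L\tau\theta^{-1}\log n)$, which is the stated bound.

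At that point $S(z^R)$ is an MIS with $\stab\ge1+\beta$.
Every node is selected or adjacent to a selected node, so \eqref{eq:trap} and the display after it give geometric convergence from $z^R$ to $\1_{S(z^R)}$. \qed

\end{document}
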